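# Uniform Global Attitude Stabilization in the Carathéodory Sense with Three Points of Discontinuity: Synthesis, Analysis, and Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract—** The axis–angle attitude laws of Gonçalves, Bena, and Pérez-Arancibia remove the undesired *closed-loop* (CL) equilibrium through a discontinuity at a single quaternion. However, they assign different torques to the two quaternions of one attitude. We ask whether point discontinuities can yield global stabilization on $\mathcal{SO}(3)$ itself, and how many are needed. For uniform global asymptotic stability of all Carathéodory solutions under locally bounded, memoryless, time-invariant feedback, the answer is three. We give an explicit bounded feedback that is analytic except at three points of the six-dimensional state space. For all positive gains, its stabilization time is bounded independently of the initial attitude, also under sufficiently small torque disturbances. Conversely, any such stabilizing law that is discontinuous at only finitely many attitudes has a solution that visits three distinct discontinuities. Last, we show that the structure of the axis–angle laws, a potential with isolated conical points plus linear damping, is never globally attractive on $\mathcal{SO}(3)$. All results assume exact state measurements.

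## I. Introduction

No continuous time-invariant feedback globally stabilizes the attitude of a rigid body [3]. The standard smooth geometric law has three undesired equilibria [4], and solutions near their stable manifolds are arbitrarily slow. Existing remedies are of three main types. Hybrid laws add a logic state [6], [9], [10]. Time-varying laws shift the reference according to the initial condition [11]. Memoryless laws are discontinuous across a hypersurface, such as the set of all half-turns [5], [6] or level sets of an error function [7]. Hypersurfaces may seem unavoidable, because the set that must be cut from the state space to permit continuous stabilization is topologically large [8].

The axis–angle laws of [1], generalized in [2], stand out in this respect. They obtain a unique CL equilibrium, in the Carathéodory sense, from a discontinuity at one *attitude-error quaternion* (AEQ). However, they are defined on the sphere of quaternions, and a separate switching scheme must choose the sign of the AEQ. This raises a question: *can a law that depends only on the physical state be globally stabilizing with finitely many points of discontinuity, and if so, with how few?*

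In this paper, we answer this question for locally bounded, memoryless, time-invariant laws and for *uniform global asymptotic stability* (UGAS) of all Carathéodory solutions. Three points suffice (Proposition 1). Two do not, even if the law may be discontinuous at two attitudes for every angular velocity (Proposition 2). Furthermore, the form of the laws in [1] must be changed: with linear damping, no potential with isolated conical points gives global convergence on $\mathcal{SO}(3)$ (Proposition 3). We know of no earlier memoryless law that is globally stabilizing on $\mathcal{SO}(3)$ with a finite set of discontinuities.

The closest earlier idea is the normalized gradient flow [12]. Murray, Swenson, and Kar [13] showed that it passes nondegenerate saddles in bounded time. Their result concerns first-order dynamics and solutions that miss the saddles. We treat torque inputs, disturbances, and every solution, and we determine the minimum number of singular points. Our change of time is of the Sundman type used in celestial mechanics. Its local scaling is that of Levant's quasi-continuous controllers [14], which are discontinuous only at the target. Proposition 2 adapts the Lusternik–Schnirelmann count of critical points to discontinuous feedback without a potential. Proposition 3 combines a minimax argument with the classical virial identity.

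Section II describes the dynamics and the notion of solution. Section III presents the new law and its stability analysis. Section IV proves the two impossibility results. Section V draws conclusions and lists open questions.

***Notation–***

1. The Euclidean norm is $|\cdot|$, and $b_1,b_2,b_3$ is the standard basis of $\mathbb R^3$.
2. The set of unit quaternions is $\mathcal S^3$, and $\otimes$ is the quaternion product. We write $q=[m;n]$, with components $q_0=m$ and $q_i=n_i$.
3. The relation $P\succ0$ means that $P$ is positive definite.

## II. Background

A rigid body with attitude $q_{\rm b}$, angular velocity $\omega_{\rm b}$, and inertia matrix $J$ obeys

$$
\dot q_{\rm b}=\tfrac12 q_{\rm b}\otimes[0;\omega_{\rm b}],\qquad J\dot\omega_{\rm b}=\tau+\tau_{\rm x}-\omega_{\rm b}\times J\omega_{\rm b},
$$

where $\tau$ is the control torque and $\tau_{\rm x}$ is a disturbance. Let $q_{\rm d}$ be a smooth reference and $\omega_{\rm d}$ its angular velocity in body coordinates. The AEQ is $q=q_{\rm b}^{-1}\otimes q_{\rm d}$, and the angular-velocity error is $\omega=\omega_{\rm d}-\omega_{\rm b}$. As in [1], we apply

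$$
\tau=J\,[u(q,\omega)+\dot\omega_{\rm d}]+\omega_{\rm b}\times J\omega_{\rm b}. \tag{1}
$$

For a constant reference, every memoryless time-invariant torque has this form. With $d=-J^{-1}\tau_{\rm x}$, the CL dynamics are

$$
\dot m=-\tfrac12n^T\omega,\qquad \dot n=\tfrac12(m\omega+\omega\times n),\qquad \dot\omega=-u(q,\omega)+d. \tag{2}
$$

Writing $m=\cos\frac\Theta2$, the laws of [1] are

$$
u=k_\Theta\,\varphi(\Theta)\frac{n}{|n|}+k_\omega\omega,\qquad \varphi(\Theta)=\frac\Theta2\ \text{ or }\ 2\sin\frac\Theta4. \tag{3}
$$

They are discontinuous only at $q=[-1;0]$.

We call $u$ a *law on* $\mathcal{SO}(3)$ if $u(-q,\omega)=u(q,\omega)$. For a state $z=(q,\omega)$, we write $-z=(-q,\omega)$ and $\|z\|=|n|+|\omega|$. The pair $\pm z$ counts as one physical state. The *target* is the state with $\|z\|=0$, and a *rest state* is one with $\omega=0$.

As in [1], a *solution* is a Carathéodory solution, that is, a locally absolutely continuous curve that satisfies (2) at almost every instant. The target is UGAS if, for $d=0$, a solution on $[0,\infty)$ exists from every state, and there is a class $\mathcal{KL}$ function $\beta$ such that every solution satisfies

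$$
\|z(t)\|\le\beta(\|z(0)\|,t) \tag{4}
$$

on its interval of definition. In particular, (4) bounds the stabilization time from rest over all initial attitudes.

## III. A Control Law with Three Points of Discontinuity

### A. Controller Synthesis

Fix $k_\Theta,k_\omega,\kappa>0$ and $A=\operatorname{diag}\{a_1,a_2,a_3\}$, with $0<a_1<a_2<a_3\le1$. We start from the usual weighted error function and its gradient,

$$
V=n^TAn,\qquad e=mAn+n\times An,\qquad \dot V=e^T\omega.
$$

The vector $e$ vanishes only at the target attitude and at the three half-turns $\pm[0;b_i]$. Define

$$
h=|e|^2+m^2,\qquad g=\tfrac12\left(mA^2n+n\times A^2n-mn\right)-Ve.
$$

Then $\dot h=2g^T\omega$, and $h$ vanishes only at these half-turns. Set $a_0=0$ and $\gamma=\min_{1\le i\le3}(a_i-a_{i-1})$. Appendix A verifies these facts and the bounds

$$
|e|^2\le V,\qquad h\le1,\qquad |\dot e|\le|\omega|,\qquad |g|\le2\sqrt h, \tag{5}
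$$

$$
\gamma m^2V\le|e|^2,\qquad \gamma\min_{0\le i\le3}|V-a_i|\le4|e|^2. \tag{6}
$$

Next, define $\sigma\ge0$, $w$, and $f$ by

$$
\sigma^2=\tfrac12\Big(\kappa|\omega|^2+\sqrt{\kappa^2|\omega|^4+4h}\Big),\qquad w=\sigma\omega,\qquad f=k_\Theta e+k_\omega w.
$$

It follows that

$$
\sigma^4=h+\kappa|w|^2,\qquad \sqrt h\le\sigma^2,\qquad \kappa|\omega|^2\le\sigma^2\le1+\kappa|\omega|^2. \tag{7}
$$

The function $\sigma$ vanishes only on $\Sigma=\{\pm z_1,\pm z_2,\pm z_3\}$, where $z_i=([0;b_i],0)$. The proposed law is

$$
\boxed{\,u=\frac{f}{\sigma^2}+\frac{\omega^T(g-\kappa f)}{2\sigma^4}\,\omega\ \ \text{outside }\Sigma,\qquad u=k_\Theta b_1\ \ \text{on }\Sigma.\,} \tag{8}
$$

This is a law on $\mathcal{SO}(3)$, and it is analytic outside the three physical states in $\Sigma$. Its linearization at the target is $k_\Theta An+k_\omega\omega$.

The law makes the attitude follow the paths of a smooth geometric controller on a faster clock. Near a saddle of the smooth system, $\sigma$ is of the order of the square root of the distance to the saddle. This rate makes the passage time finite while keeping the acceleration bounded.

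### B. Closed-Loop Dynamics and Equilibria

Outside $\Sigma$, let $N=I-\kappa\omega\omega^T/(2\sigma^2)$. By (7), the eigenvalues of $N$ lie in $[\frac12,1]$, and (8) reads

$$
u=\frac{Nf}{\sigma^2}+\frac{g^T\omega}{2\sigma^4}\,\omega. \tag{9}
$$

From (5) and (7), we have $|f|\le(k_\Theta+k_\omega/\sqrt\kappa)\sigma^2$ and $|g|\le2\sigma^2$. Therefore, at every state,

$$
|u|\le k_\Theta+\frac{k_\omega}{\sqrt\kappa}+\frac1\kappa. \tag{10}
$$

At a rest state outside $\Sigma$, $u=k_\Theta e/\sqrt h$. Since $u\neq0$ on $\Sigma$, the target is the only equilibrium for $d=0$.

The map $(q,\omega)\mapsto(q,w)$ is continuous. Outside $\Sigma$ it is a diffeomorphism, with inverse $\omega=w/(h+\kappa|w|^2)^{1/4}$. Differentiating this inverse gives

$$
\dot\omega=\frac{N\dot w}{\sigma}-\frac{g^T\omega}{2\sigma^4}\,\omega.
$$

Comparison with (9) shows that, outside $\Sigma$, the CL dynamics are

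$$
\dot q=\frac1{2\sigma}[0;w]\otimes q,\qquad \dot w=-\frac{k_\Theta e+k_\omega w}{\sigma}+\sigma N^{-1}d. \tag{11}
$$

For $d=0$ and the new time $ds=dt/\sigma$, this is exactly the smooth geometric CL system.

### C. Stability Analysis

We state the properties of (8) as a proposition.

**Proposition 1.** *Let $k_\Theta,k_\omega,\kappa>0$ and $0<a_1<a_2<a_3\le1$. There are constants $d_*,C>0$ such that, for every measurable disturbance with $\bar d=\sup_t|d(t)|\le d_*$, the system (2), (8) has the following properties.*

1. *A solution exists from every state, and every solution extends to $[0,\infty)$.*
2. *For every $\varepsilon\in(0,1]$, every solution satisfies*
$$
\|z(t)\|\le\max\{\varepsilon,C\bar d\}\quad\text{for all}\quad t\ge C\Big(1+|\omega(0)|+\ln\frac1\varepsilon\Big). \tag{12}
$$
3. *Every solution lies in $\Sigma$ at no more than three instants.*
4. *For $d=0$, the target is UGAS, and the solution from almost every initial state is unique and never meets $\Sigma$.*

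*Proof.* **Lyapunov function.** We use the standard energy with a cross term (cf. [1], [11]), written in the new variables:

$$
W=k_\Theta V+\tfrac12|w|^2+c\,e^Tw.
$$

Here $c\in(0,1]$ is small enough that

$$
P=\begin{bmatrix}k_\Theta&-c/2\\-c/2&1/2\end{bmatrix}\succ0,\qquad
Q=\begin{bmatrix}ck_\Theta&-ck_\omega/2\\-ck_\omega/2&k_\omega-c\end{bmatrix}\succ0.
$$

By (5), $W\ge\lambda_{\min}\{P\}(V+|w|^2)$. For some $C_0>0$, it follows that

$$
\|z\|\le C_0\sqrt W,\qquad W\le C_0(1+|\omega|^4). \tag{13}
$$

Indeed, $V\ge a_1|n|^2$ everywhere. Where $m^2\ge\frac12$, we have $|\omega|\le2^{1/4}|w|$. Where $m^2<\frac12$, $W$ is bounded away from zero and $\kappa|\omega|^4\le|w|^2$. The second bound in (13) follows from (7).

Let $Z^2=|e|^2+|w|^2$ and $\lambda=\lambda_{\min}\{Q\}$. For $\xi>0$, define

$$
\mu(\xi)=\sqrt{1+\kappa+\frac{C_1}{\xi}},\qquad
\alpha(\xi)=\frac{\lambda}{2\sqrt{\mu(\xi)}}\left(\frac{\min_{0\le i\le3}|\xi-k_\Theta a_i|}{C_1}\right)^{3/4},
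$$

where $C_1=1+4k_\Theta/\gamma$. Also, set

$$
\xi_*=\frac{k_\Theta a_1}2,\qquad d_*=\min\Big\{\frac{k_\Theta}2,\frac{\lambda}{6\mu(\xi_*)}\Big\},\qquad \xi_d=\xi_*\frac{\bar d^{\,2}}{d_*^2}.
$$

Appendix B shows that, outside $\Sigma$ and wherever $W>\xi_d$,

$$
\dot W\le-\frac{\lambda Z^2}{2\sigma}<0\qquad\text{and}\qquad \dot W\le-\alpha(W). \tag{14}
$$

**Passage through $\Sigma$.** Consider any solution. On the set of instants at which $z(t)\in\Sigma$, we have $\omega=0$, so $\dot\omega=0$ almost everywhere on that set. But (2) gives $|\dot\omega|\ge k_\Theta-\bar d>0$ almost everywhere on it. This set therefore has measure zero.

The function $w(t)$ is continuous and vanishes on that set. By (11), it satisfies $|\dot w|\le(k_\Theta+k_\omega/\sqrt\kappa+2\bar d)\sigma$ on the complement. Hence $w(t)$ and $W(t)$ are locally Lipschitz.

By (14), $W(t)$ is thus strictly decreasing while it exceeds $\xi_d$, and every set $\{W\le\xi\}$ with $\xi\ge\xi_d$ is forward invariant. Since $W(\pm z_i)=k_\Theta a_i>\xi_d$, statement 3 follows. Integrating (14) between the crossings of these three levels gives

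$$
t_2-t_1\le\int_{W(t_2)}^{W(t_1)}\frac{d\xi}{\alpha(\xi)}\qquad\text{whenever }t_1<t_2\text{ and }W(t_2)>\xi_d. \tag{15}
$$

**Stabilization time.** The function $1/\alpha$ is $O(1/\xi)$ at zero and $O(\xi^{-3/4})$ at infinity. At the three singular levels it is $O(|\xi-k_\Theta a_i|^{-3/4})$, which is integrable. By (15), the time needed to enter $\{W\le\max\{\xi_d,\varepsilon^2/C_0^2\}\}$ is therefore at most a constant times $1+W(0)^{1/4}+\ln(1/\varepsilon)$. Together with (13), this proves statement 2.

**Existence.** Outside $\Sigma$, solutions exist and are locally unique. By (10), they continue forever or until they reach $\Sigma$. By statement 3, it suffices to construct a solution that leaves $z_i$ at a given time $t_0$.

Start solutions at time $t_0$ from rest at $[\sin\epsilon_j;\,b_i\cos\epsilon_j]$, with $\epsilon_j\downarrow0$. Initially $W=k_\Theta a_i\cos^2\epsilon_j<k_\Theta a_i$, so they never reach $z_i$. By (10), for large $j$ they remain, on a common interval $[t_0,t_0+\delta]$, in a small closed neighborhood of $z_i$. We choose this neighborhood so that it contains no other point of $\Sigma$ and $W>\xi_*$ on it.

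By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a curve $z(\cdot)$ with $z(t_0)=z_i$. Inequality (15) passes to the limit. Hence $W(z(t))<k_\Theta a_i$ and $z(t)\notin\Sigma$ for $t_0<t\le t_0+\delta$. Dominated convergence in the integral form of (2) shows that $z(\cdot)$ is a solution. This proves statement 1.

**The case $d=0$.** Here $\xi_d=0$. The function $W$ is continuous, positive definite, proper, and nonincreasing along solutions. This gives uniform global stability, and (12) gives uniform attractivity. Hence the target is UGAS.

If a solution reaches $z_i$ from outside $\Sigma$, then, by (11), it lies on the stable manifold of $z_i$ for the smooth system in the time $s$. The linearization of that system at $z_i$ is $x''+k_\omega x'+k_\Theta H_ix=0$, where $H_i$ is the Hessian of $V$. Since

$$
V-a_i=\sum_{j\ne i}(a_j-a_i)q_j^2, \tag{16}
$$

$H_i$ is nonsingular and has a negative eigenvalue. Thus $z_i$ is hyperbolic, and its stable manifold has dimension at most five. Diffeomorphisms preserve null sets, so statement 4 follows. $\square$

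The linear dependence on $|\omega(0)|$ in (12) is the best possible for bounded $u$.

The notion of solution matters. At rest at $[\pm\sin\epsilon;\,b_i\cos\epsilon]$, the law takes opposite values. Hence $z_i$ is an equilibrium of the Filippov regularization, as is $([-1;0],0)$ for (3). No locally bounded memoryless law makes its regularization globally asymptotically stable [15]. Accordingly, Proposition 1 covers torque disturbances, but it does not provide the robustness to measurement noise that hybrid laws have.

## IV. Limits of Point Discontinuities

Throughout this section, $d=0$. Both proofs use smooth approximations and the following lemma.

**Lemma 1.** *Let $u$ be locally bounded, and continuous at every state whose attitude lies outside a finite set $D$. Let the smooth laws $u_j$ be uniformly bounded on compact sets, with $u_j(y_j)\to u(y)$ whenever $y_j\to y$ and $u$ is continuous at $y$. Then every uniformly bounded sequence of solutions for the $u_j$, on a common interval, has a subsequence that converges locally uniformly to a Lipschitz curve. This curve is a solution for $u$ on every subinterval in whose interior it meets no rest state at which $u$ is discontinuous.*

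*Proof.* The Arzelà–Ascoli theorem gives the limit. The kinematic equations in (2) pass to the limit, so $q(t)$ is continuously differentiable, with $|\dot q|=|\omega|/2$. The instants at which $q\in D$ and $\omega\ne0$ are therefore isolated, and hence countable. On the stated subintervals, $u$ is thus continuous at $z(t)$ for almost every $t$, and dominated convergence applies. $\square$

### A. Three Discontinuities Are Necessary

**Proposition 2.** *Let $u$ be a locally bounded law on $\mathcal{SO}(3)$ that is continuous at every state whose attitude lies outside a finite set. If the target is UGAS, then some solution visits three distinct physical rest states, all different from the target, at which $u$ is discontinuous.*

*Proof.* We use only solutions that start at rest. By (4), they satisfy $|\omega|\le\beta(1,0)$. Multiplying $u$ by a smooth cutoff in $\omega$ that equals one on a larger ball does not change these solutions, so we may assume that $u$ is bounded. Choose $T>0$ with $\beta(1,T)<1$. Then

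$$
m(T)\ne0\quad\text{for every solution on }[0,T]\text{ that starts at rest}. \tag{17}
$$

**Ordering the discontinuities.** Let $\mathcal R\subset\mathcal S^3\times\{0\}$ be the finite set of rest states, other than the target, at which $u$ is discontinuous. Write $y\to y'$ if a solution of positive duration leads from $y$ to $y'$. This relation is transitive and is preserved by a simultaneous change of sign.

For $y\in\mathcal R$, neither $y\to y$ nor $y\to-y$ can hold. Otherwise, concatenation would give a solution that returns to $\pm y$ at arbitrarily late times, contrary to (4).

Define the rank $r(y)$ as the largest number of elements in a chain $y=y_1\to y_2\to\cdots$ in $\mathcal R$. It is finite and satisfies

$$
r(-y)=r(y),\qquad y\to y'\ \Longrightarrow\ r(y)>r(y'). \tag{18}
$$

We must show that some rank is at least three. Suppose not. For $k=1,2$, let $\mathcal R_k$ contain exactly one member of each pair $\pm y$ of rank $k$.

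**A balanced trajectory.** Mollifying $u$ on $\mathcal{SO}(3)\times\mathbb R^3$ gives uniformly bounded laws $u_j$ on $\mathcal{SO}(3)$ as in Lemma 1. Let $\Gamma_j(q)$ be the image of $[0,T]$ under the solution for $u_j$ from $(q,0)$, and let $m_j(q)$ be its final value of $m$. Define

$$
\Psi_j(q)=\begin{bmatrix}m_j(q)\\ \operatorname{dist}(\Gamma_j(q),\mathcal R_1)-\operatorname{dist}(\Gamma_j(q),-\mathcal R_1)\\ \operatorname{dist}(\Gamma_j(q),\mathcal R_2)-\operatorname{dist}(\Gamma_j(q),-\mathcal R_2)\end{bmatrix},
$$

with a zero entry if the corresponding $\mathcal R_k$ is empty. This map is continuous and odd.

By the Borsuk–Ulam theorem [16], every continuous odd map from $\mathcal S^3$ to $\mathbb R^3$ has a zero. Apply Lemma 1 to solutions that start at zeros of $\Psi_j$. The limit curve $z(\cdot)$ has $m(T)=0$, and it meets $\mathcal R_k$ if and only if it meets $-\mathcal R_k$.

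**Contradiction.** The curve never visits the target. If it did, then just after its last visit it would be a solution leaving the target, which (4) forbids. It must therefore meet $\mathcal R$, since otherwise it would be a solution that violates (17). Consequently, it visits two different points $y,y'$ of equal rank, one in $\mathcal R_k$ and one in $-\mathcal R_k$. Let these visits occur at times $t_1<t_2$, respectively.

Take the last visit to $y$ in $[t_1,t_2]$ and the first subsequent visit to $\mathcal R$. By Lemma 1, the arc between them is a solution. Repeat this step from the new point until $y'$ is reached. No point is used twice, so the process terminates and gives $y\to y'$. This contradicts (18). $\square$

Thus (8) is optimal in two respects. It has the fewest points of discontinuity. Among the laws covered by Proposition 2, it also minimizes the worst-case number of visits to them.

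### B. The Axis–Angle Structure Is Not Sufficient

The proportional term of (3) is the gradient of $k_\Theta\int_0^\Theta\varphi$, a potential with a conical peak. We now consider all laws on $\mathcal{SO}(3)$ with this structure, allowing conical saddles as well as peaks.

Let $U$ be continuous on $\mathcal S^3$ and continuously differentiable outside a finite set $D$. Let $p$ be its gradient, so that $\dot U=p^T\omega$. Near $q_*\in D$, use the coordinates $q=\exp([0;x/2])\otimes q_*$. We call $q_*$ *conical* if

$$
p-\nabla U_0(x)\to0\quad\text{as }x\to0, \tag{19}
$$

where $U_0$ is positively homogeneous of degree one and has a continuous, nonvanishing gradient on $\mathbb R^3\setminus\{0\}$. For (3), $U_0=-k_\Theta\varphi(2\pi)|x|$.

**Proposition 3.** *Let $U$ be even, attain its minimum only at the target attitude, and be continuously differentiable outside a finite set $D=-D$ of conical points. Let $u=p+k_\omega\omega$, with $k_\omega>0$ and with any values of $p$ on $D$. Then some solution on $[0,\infty)$ starts at rest and does not converge to the target.*

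*Proof.* If $p$ vanishes outside $D$ at an attitude other than the target, a constant solution proves the claim. Assume that it does not, and normalize $\min U=0$. Let $E=U+\frac12|\omega|^2$.

Appendix C provides disjoint balls $\{|x|<\rho\}$ around the points $q_*\in D$. On each ball it provides a Lipschitz vector field $X$ such that

$$
F=X^T\omega+\frac{E-U(q_*)}{k_\omega}\qquad\text{satisfies}\qquad \dot F+k_\omega F>0\quad\text{for }0<|x|<\rho. \tag{20}
$$

**A trajectory that retains energy.** Let $\ell$ be the infimum of $\max U$ over all paths in $\mathcal S^3$ with antipodal endpoints. Every such path meets $\{m=0\}$, so $\ell>0$. Given $\eta\in(0,1]$, choose one such path inside $\{U<\ell+\eta\}$. After a small perturbation, it avoids $D$.

By (19), $U$ is Lipschitz. Mollification gives smooth even potentials $U_j\to U$ whose gradients $p_j$ are uniformly bounded and converge to $p$ locally uniformly outside $D$.

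Release the chosen path from rest under $u_j=p_j+k_\omega\omega$. At time $j$ its endpoints are still antipodal, so one of its points has $U\ge\ell$. Along the solution that ends at this point, $U_j+\frac12|\omega|^2$ has derivative $-k_\omega|\omega|^2$. Lemma 1 therefore gives a limit curve on $[0,\infty)$ that starts at rest outside $D$, along which $E$ is nonincreasing, and such that

$$
\ell\le E\le\ell+\eta,\qquad k_\omega\int_0^\infty|\omega|^2\,dt\le\eta. \tag{21}
$$

If this curve avoids $D\times\{0\}$, it is the required solution. Suppose instead that it first meets this set at time $t_1>0$, at the state $(q_*,0)$. We show that this is impossible for small $\eta$.

**Localization.** The Lipschitz constant of $\omega(t)$ is bounded independently of $\eta$. Hence (21) implies that $\sup_t|\omega|\to0$ as $\eta\to0$. In particular, $U\ge\ell/2$ along the curve for small $\eta$.

Let $K$ be the compact set obtained by removing the balls of radius $\rho/2$ from $\{U\ge\ell/2\}$. On $K$, the vector $p$ is uniformly continuous and $|p|\ge p_0>0$. If $q(t)$ were outside all the balls of radius $\rho$, the attitude would stay in $K$ during $[t,t+1]$ and move by $o(1)$. Then (2) would give $|\omega(t+1)-\omega(t)|\ge p_0-o(1)$, a contradiction. For small $\eta$, the attitude therefore stays in one ball, namely that around $q_*$.

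**Contradiction.** On $[0,t_1]$, the curve is a solution and $x\ne0$ almost everywhere. By (20), $\exp(k_\omega t)F$ is strictly increasing there. However,

$$
F(0)=\frac{E(0)-E(t_1)}{k_\omega}\ge0=F(t_1).\qquad\square
$$

Some of these laws have a unique equilibrium. To obtain one, start from $V$ and, near each half-turn, multiply the quadratic form (16) by $\chi(r)$, where $r^2=\sum_{j\ne i}q_j^2$. Take $\chi>0$ smooth on $(0,\infty)$, proportional to $1/r$ near zero, equal to one beyond a small radius, and such that $r\chi(r)$ is nondecreasing. The three undesired critical points become conical, and we assign nonzero values to $p$ there.

No new critical point appears. Where the form is nonzero, the radial derivative is nonzero. Where the form vanishes and $r>0$, its nonzero gradient is only rescaled. Thus, on $\mathcal{SO}(3)$, uniqueness of the CL equilibrium does not imply global convergence.

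## V. Conclusions and Future Research

We showed that the point discontinuity used by axis–angle laws has a counterpart on $\mathcal{SO}(3)$. For locally bounded, memoryless, time-invariant feedback, exactly three points are needed for UGAS of all Carathéodory solutions. The law (8) attains this minimum with a bounded feedback term, and it keeps a uniform stabilization time under small torque disturbances. A conical potential with linear damping cannot achieve this with any finite number of singular points.

We have not determined whether fewer points suffice when convergence need not be uniform, or whether a nongradient proportional term can succeed with linear damping. The behavior of (8) under sampling and sensor noise also remains to be studied; we report no simulations or flight tests.

## References

[1] F. M. F. R. Gonçalves, R. M. Bena, and N. O. Pérez-Arancibia, "A new type of axis–angle attitude control law for rotational systems: Synthesis, analysis, and experiments," arXiv:2510.25985.

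[2] F. M. F. R. Gonçalves, R. M. Bena, and N. O. Pérez-Arancibia, "A class of axis–angle attitude control laws for rotational systems," arXiv:2512.19846.

[3] S. P. Bhat and D. S. Bernstein, "A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon," *Syst. Control Lett.*, vol. 39, 2000.

[4] D. E. Koditschek, "The application of total energy as a Lyapunov function for mechanical control systems," *Contemp. Math.*, vol. 97, 1989.

[5] T. Lee, "Exponential stability of an attitude tracking control system on SO(3) for large-angle rotational maneuvers," *Syst. Control Lett.*, vol. 61, 2012.

[6] C. G. Mayhew, R. G. Sanfelice, and A. R. Teel, "Quaternion-based hybrid control for robust global attitude tracking," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[7] M. Bhargavapuri, S. R. Sahoo, and M. Kothari, "Global attitude stabilization using pseudo-targets," arXiv:1811.01924.

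[8] Yu. Baryshnikov, "Topological perplexity of feedback stabilization," *J. Appl. Comput. Topol.*, vol. 7, 2023.

[9] C. G. Mayhew and A. R. Teel, "Synergistic hybrid feedback for global rigid-body attitude tracking on SO(3)," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[10] R. Montgomery and R. G. Sanfelice, "Hybrid control, Morse theory and Ivan Kupka," NSF Public Access Repository, no. 10594194.

[11] T. Lee, D. E. Chang, and Y. Eun, "Semi-global attitude controls bypassing the topological obstruction on SO(3)," arXiv:1708.07649.

[12] J. Cortés, "Finite-time convergent gradient flows with applications to network consensus," *Automatica*, vol. 42, 2006.

[13] R. Murray, B. Swenson, and S. Kar, "Revisiting normalized gradient descent: Fast evasion of saddle points," arXiv:1711.05224.

[14] A. Levant, "Quasi-continuous high-order sliding-mode controllers," *IEEE Trans. Autom. Control*, vol. 50, 2005.

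[15] C. G. Mayhew and A. R. Teel, "On the topological structure of attraction basins for differential inclusions," *Syst. Control Lett.*, vol. 60, 2011.

[16] J. Matoušek, *Using the Borsuk–Ulam Theorem*. Springer, 2003.

## Appendix

### A. Properties of $V$, $e$, and $h$

For any symmetric matrix $B$, (2) gives

$$
\frac{d}{dt}\,n^TBn=(mBn+n\times Bn)^T\omega. \tag{22}
$$

In particular, $\dot V=e^T\omega$. The two terms of $e$ are orthogonal, so

$$
|e|^2=m^2|An|^2+|n\times An|^2=|An|^2-V^2=\sum_{0\le i<j\le3}(a_i-a_j)^2q_i^2q_j^2. \tag{23}
$$

Hence $e=0$ exactly when $q$ has only one nonzero component. Since $h=n^TA^2n-V^2+m^2$, (22) also gives $\dot h=2g^T\omega$.

From (23) and $\gamma V\le|An|^2\le V\le|n|^2$, we obtain $|e|^2\le V$, $h\le1$, and $\gamma m^2V\le|e|^2$.

The vector $e$ is the vector part of $[0;An]\otimes[m;-n]$. Therefore, $|\dot e|\le2|\dot q|=|\omega|$. The identity $2g^T\omega=2e^T\dot e-mn^T\omega$ holds for every $\omega$, so $|g|\le|e|+|m|/2\le2\sqrt h$.

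Last, choose $i$ with $q_i^2\ge\frac14$. By (16) and (23),

$$
\gamma|V-a_i|\le\sum_{j\ne i}(a_j-a_i)^2q_j^2\le\frac{|e|^2}{q_i^2}\le4|e|^2.
$$

### B. Upper Bound for $\dot W$ in Proposition 1

Outside $\Sigma$, we have $\dot V=e^Tw/\sigma$, $|\dot e|\le|w|/\sigma$, and $|N^{-1}d|\le2\bar d$. Using (11),

$$
\begin{aligned}
\dot W&=\frac{k_\Theta e^Tw}{\sigma}+(w+ce)^T\dot w+c\,\dot e^Tw\\
&\le-\frac{ck_\Theta|e|^2-ck_\omega|e||w|+(k_\omega-c)|w|^2}{\sigma}+2\sigma\bar d\,|w+ce|\\
&\le-\frac{\lambda Z^2}{\sigma}+3\sigma Z\bar d.
\end{aligned} \tag{24}
$$

Because $c\le1$, we have $|W-k_\Theta V|\le Z^2$. Then (6) gives

$$
\min_{0\le i\le3}|W-k_\Theta a_i|\le C_1Z^2,\qquad m^2W\le C_1Z^2. \tag{25}
$$

For $W>0$, the second inequality and (7) yield

$$
\sigma^2\le\mu(W)Z. \tag{26}
$$

In particular, $Z>0$ outside $\Sigma$ when $W>0$.

If $\bar d>0$ and $W>\xi_d$, then $\mu(W)\le\mu(\xi_d)\le\mu(\xi_*)d_*/\bar d$. Thus $6\mu(W)\bar d\le\lambda$, which also holds for $\bar d=0$. Combining this with (24) and (26), we obtain

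$$
\dot W\le-\frac{\lambda Z^2}{2\sigma}\le-\frac{\lambda Z^{3/2}}{2\sqrt{\mu(W)}}\le-\alpha(W),
$$

where the last step uses the first inequality in (25).

### C. Lower Bound for $\dot F+k_\omega F$ in Proposition 3

Near $q_*$, we have $\dot x=(I+O(|x|))\omega$. Integrating (19) along rays and using Euler's identity $x^T\nabla U_0=U_0$ gives

$$
U-U(q_*)-x^Tp=o(|x|). \tag{27}
$$

Since $\nabla U_0$ is continuous and nonzero on the unit sphere, there is a smooth map $Y$ from that sphere to $\mathbb R^3$ with $Y^T\nabla U_0\ge1$. Extend $Y$ homogeneously with degree one. The extension is Lipschitz, with some constant $L>0$, and $Y^Tp\ge(1-o(1))|x|$.

Set $X=x-Y/(8L)$. For $x\ne0$, we have $\dot X^T\omega\ge(\frac78-o(1))|\omega|^2$. Using $\dot\omega=-p-k_\omega\omega$, $\dot E=-k_\omega|\omega|^2$, and (27),

$$
\begin{aligned}
\dot F+k_\omega F&=\dot X^T\omega-\tfrac12|\omega|^2+U-U(q_*)-X^Tp\\
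&\ge\Big(\frac38-o(1)\Big)|\omega|^2+\Big(\frac1{8L}-o(1)\Big)|x|.
\end{aligned}
$$

The $o(1)$ terms depend only on $x$ and vanish as $x\to0$. This proves (20) for sufficiently small $\rho$.
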